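# A Volume Proof of Finite Convergence for the Center-Cut Algorithm

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short proof that the center-cut algorithm of Kronqvist, Bernal, Lundell and Westerlund finds an optimal solution of a feasible convex mixed-integer nonlinear programming (MINLP) problem after finitely many iterations. The assumptions are theirs: smooth convex constraints, bounded variables, Slater's condition for each feasible integer combination, and a zero stopping tolerance. The proof rests on one observation. Until an optimal solution is found, every iteration cuts away half of a ball of fixed radius, and a bounded region has room for only finitely many disjoint half-balls of that size. The argument is self-contained, needs no analysis of limiting behavior, and gives an explicit, problem-dependent bound on the number of iterations.

## 1 Introduction

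Many methods for convex MINLP replace the nonlinear constraints by a polyhedron and refine it with cuts. The center-cut algorithm (Kronqvist et al., 2017, 2018) takes as its trial solution the center of a largest ball in this polyhedron, where the center must respect the linear constraints and integrality. For continuous problems the idea is due to Elzinga & Moore (1975), and it was developed further by, *e.g.,* Kortanek & No (1993) and Mehrotra & Papp (2014).

The main result of Kronqvist et al. (2018), their Theorem 2, states that an optimal solution is reached after finitely many iterations. Their proof has four stages. The radius is bounded by the distance between centers, a convergent subsequence of centers is used to show that the radii tend to zero, a ball of nearly optimal points is constructed, and the radii are compared with the radius of that ball. The analysis of Mehrotra & Papp (2014, Lemmas 6 and 7) for continuous problems has the same structure.

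Here we show that the distance estimate and the convergence of the radii can both be dispensed with. We fix one ball in advance and count the volume removed by the cuts. The count compares no two centers, extracts no subsequence and does not use monotonicity of the radii. It also bounds the number of iterations, which the original proof does not.

Two ingredients are borrowed. The fixed ball is obtained by moving from an optimal solution toward a Slater point, as in Lemma 2 of Kronqvist et al. (2018). Like them, we also use the gap between optimal and nonoptimal integer combinations, here in the form found in Tamm & Kronqvist (2026, Lemma 5). Moreover, volume is a classical measure of progress for cutting plane methods, going back to Levin (1965) and Newman (1965), see Bubeck (2015, Chapter 2). The classical arguments show that each cut removes a fixed *fraction* of the remaining volume. Our observation is that a center-cut removes a fixed *amount*, which is immediate and is enough for the theorem.

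## 2 Background

We collect the continuous and integer variables in $\mathbf{w}=(\mathbf{x},\mathbf{y})\in\mathbb{R}^d$, where $d=n+m$, and consider

$$\min\ \mathbf{c}^T\mathbf{w}\quad\text{s.t.}\quad g_k(\mathbf{w})\le 0\ \ (k=1,\dots,l),\quad \mathbf{w}\in X, \tag{P-MINLP}$$

where

$$X=\{(\mathbf{x},\mathbf{y})\in\mathbb{R}^n\times\mathbb{Z}^m \mid A\mathbf{x}+B\mathbf{y}\le\mathbf{b}\}.$$

The problem is taken to be feasible, and $z^*$ denotes its optimal value. An integer combination $\mathbf{y}$ is called feasible if it is the integer part of a feasible solution. We work under the three assumptions of Kronqvist et al. (2018).

**Assumption 1.** Each $g_k:\mathbb{R}^d\to\mathbb{R}$ is convex and continuously differentiable.

**Assumption 2.** The set $X$ is nonempty and compact.

**Assumption 3.** Each feasible integer combination $\mathbf{y}$ has a Slater point, *i.e.,* a point $\bar{\mathbf{w}}=(\bar{\mathbf{x}},\mathbf{y})\in X$ with $g_k(\bar{\mathbf{w}})<0$ for all $k$.

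We write $D(\mathbf{w},r)$ for the closed Euclidean ball in $\mathbb{R}^d$ with center $\mathbf{w}$ and radius $r$. By Assumption 2, we can fix a ball $D(\mathbf{w}_0,R)$ that contains $X$.

## 3 The center-cut algorithm

A cut is an inequality $h(\mathbf{w})\le 0$ with $h$ affine. The algorithm uses two kinds, namely the linearization of a constraint at a point $\mathbf{v}$,

$$g_k(\mathbf{v})+\nabla g_k(\mathbf{v})^T(\mathbf{w}-\mathbf{v})\le 0, \tag{1}$$

and the objective cut at a feasible solution $\mathbf{v}$,

$$\mathbf{c}^T\mathbf{w}-\mathbf{c}^T\mathbf{v}\le 0. \tag{2}$$

Let $P_i$ be the polyhedron defined by all cuts added before iteration $i$, so that $\mathbb{R}^d=P_1\supseteq P_2\supseteq\cdots$. The trial solution $\mathbf{w}^i=(\mathbf{x}^i,\mathbf{y}^i)$ and the radius $r^i$ are obtained by solving

$$\max\ r\quad\text{s.t.}\quad \mathbf{w}\in X,\quad h(\mathbf{w})+r\|\nabla h\|_2\le 0\ \text{ for all cuts defining } P_i. \tag{MILP-$i$}$$

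For $r\ge0$, the maximum of $h$ over $D(\mathbf{w},r)$ is $h(\mathbf{w})+r\|\nabla h\|_2$. The last constraints therefore say exactly that $D(\mathbf{w},r)\subseteq P_i$. If $r$ is unbounded, as in the first iteration, we set $r^i=\infty$ and take any $\mathbf{w}^i\in X$. Otherwise, a feasible (MILP-$i$) attains its maximum because $X$ is compact.

When the trial solution is feasible, it is improved by solving

$$\min\ \mathbf{c}^T\mathbf{w}\quad\text{s.t.}\quad g_k(\mathbf{w})\le0\ \ \forall k,\quad \mathbf{w}\in X,\quad \mathbf{y}=\mathbf{y}^i. \tag{NLP-fixed}$$

Algorithm 1 lists the steps. Ties in the subproblems may be broken arbitrarily.

> **Algorithm 1** The center-cut algorithm with tolerance $r_{\min}\ge0$
>
> For $i=1,2,\dots$
>
> 1. Solve (MILP-$i$). If $r^i\le r_{\min}$, stop and return the best stored solution.
> 2. If $\mathbf{w}^i$ is infeasible, add the cut (1) at $\mathbf{w}^i$ for each violated constraint.
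> 3. If $\mathbf{w}^i$ is feasible, solve (NLP-fixed) and store its solution $\mathbf{v}^i$. Add the cut (2) at $\mathbf{v}^i$, and the cut (1) at $\mathbf{v}^i$ for each constraint active there.

## 4 Illustrative example

The convergence theorem concerns finding an optimal solution, which may happen before the algorithm stops. To see the difference, consider

$$\min\ -x\quad\text{s.t.}\quad g(x,y)=x^2+y^2-y-1\le0,\quad 0\le x\le2,\quad y\in\{0,1\}. \tag{Ex 1}$$

The assumptions hold, and the optimal solutions are $(1,0)$ and $(1,1)$. Take $r_{\min}=0$ and $\mathbf{w}^1=(0,0)$. The first iteration stores the optimal solution $(1,0)$ and adds the cuts $x\ge1$ and $2(x-1)-y\le0$.

Every later center with positive radius has $x>1$ and is infeasible, so no linearization is ever taken at $(1,1)$. The linearization at $\mathbf{v}$ has the value $-\|(1,1)-\mathbf{v}\|_2^2<0$ at this point. In each iteration, the point $(1+t,1)$ thus satisfies all cuts strictly for small enough $t>0$. The radius remains positive, and the run is infinite. With zero tolerance, finite stopping therefore cannot be added to the conclusion of the theorem.

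## 5 Proof of convergence

We now prove Theorem 2 of Kronqvist et al. (2018), together with an iteration bound.

**Theorem 1.** *Let problem (P-MINLP) be feasible and satisfy Assumptions 1–3. Then Algorithm 1 with $r_{\min}=0$ finds an optimal solution after finitely many iterations. More precisely, there is a number $\rho>0$, depending only on the problem, such that for any tolerance $0\le r_{\min}<\rho$ an optimal solution is found within*

$$1+2\left(1+R/\rho\right)^d$$

*iterations.*

*Proof.* There are finitely many feasible integer combinations, so (NLP-fixed) has finitely many possible optimal values. Let $u$ be the smallest of these that exceeds $z^*$, with $u=\infty$ if there is none. The open set

$$G=\{\mathbf{w}\in\mathbb{R}^d \mid \mathbf{c}^T\mathbf{w}<u,\ \ g_k(\mathbf{w})<0\ \ \forall k\}$$

contains a point $\mathbf{s}\in X$: by convexity, any sufficiently short step from an optimal solution toward a Slater point with the same integer part gives one. Fix $\rho>0$ with $D(\mathbf{s},\rho)\subseteq G$.

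Suppose that $p\ge0$ iterations have been completed without finding an optimal solution. All cuts added so far hold strictly on $G$, since a linearization underestimates $g_k$ and every stored solution has objective value at least $u$. Hence $(\mathbf{s},\rho)$ is feasible for (MILP-$i$), and

$$r^i\ge\rho\qquad\text{for } i=1,\dots,p+1.$$

In particular, the algorithm does not stop in iteration $p+1$. It remains to bound $p$.

Each iteration $i\le p$ adds a cut with $h(\mathbf{w}^i)\ge0$, namely a violated linearization in Step 2 or the objective cut in Step 3. As $h(\mathbf{s})<0$, the function $h$ is not constant, so it is positive on an open half of the ball $D(\mathbf{w}^i,\rho)\subseteq P_i$. This half-ball lies in $P_i\setminus P_{i+1}$. The $p$ half-balls are therefore disjoint, and they all lie in $D(\mathbf{w}_0,R+\rho)$. Comparing volumes gives

$$\tfrac12\,p\,\rho^d\le(R+\rho)^d,$$

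*i.e.,* $p\le2(1+R/\rho)^d$. $\square$

The bound is exponential in $d$, and $\rho$ is usually not known beforehand, so it should not be read as an estimate of practical performance.

Although the proof does not need the radii to converge, the same count shows that they do when $\mathbf{c}\neq\mathbf{0}$. In that case every completed iteration adds either a cut that is violated at $\mathbf{w}^i$ or a nonconstant objective cut with $h(\mathbf{w}^i)\ge0$. For any $\sigma>0$, at most $2(1+R/\sigma)^d$ completed iterations can thus have $r^i\ge\sigma$.

## 6 Implementing the algorithm

Kronqvist et al. (2018) accelerate their implementation by interrupting the MILP solver early and by solving extra NLP subproblems. The proof above accommodates both.

Suppose that some subproblems (MILP-$i$) are solved only to feasibility, and that the stopping test is applied only after a subproblem has been solved to optimality. Until an optimal solution is found, all cuts still hold strictly on $G$, and each iteration with an optimally solved subproblem still removes a half-ball of radius $\rho$. The bound of Theorem 1 then applies to the number of such iterations. Extra linearizations at arbitrary points hold strictly on $G$ as well, and so do objective cuts from extra nonoptimal solutions of (NLP-fixed). They can be added freely.

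The assumptions can also be weakened. Assumption 3 was used for only one optimal integer combination; Tamm & Kronqvist (2026) obtain a related relaxation for a variant of outer approximation. Furthermore, we used only that each $g_k$ is continuous and lies above its linearizations. Theorem 1 therefore holds for nonsmooth convex functions $g_k:\mathbb{R}^d\to\mathbb{R}$, with arbitrary subgradients in Eq. (1).

## 7 Conclusions

For a feasible problem satisfying Assumptions 1–3, the center-cut algorithm with zero tolerance removes half of a ball of fixed radius in every iteration until it finds an optimal solution. Comparing volumes proves that this happens after finitely many iterations and bounds their number. The count takes the place of the distance lemma and the radius convergence theorem in the original analysis.

## References

Bubeck, S. (2015). Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, *8*, 231–357.

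Elzinga, J., & Moore, T. G. (1975). A central cutting plane algorithm for the convex programming problem. *Mathematical Programming*, *8*, 134–145.

Kortanek, K. O., & No, H. (1993). A central cutting plane algorithm for convex semi-infinite programming problems. *SIAM Journal on Optimization*, *3*, 901–918.

Kronqvist, J., Bernal, D. E., Lundell, A., & Westerlund, T. (2018). A center-cut algorithm for quickly obtaining feasible solutions and solving convex MINLP problems. Preprint, Optimization Online, February 2018.

Kronqvist, J., Lundell, A., & Westerlund, T. (2017). A center-cut algorithm for solving convex mixed-integer nonlinear programming problems. *Computer Aided Chemical Engineering*, *40*, 2131–2136.

Levin, A. Yu. (1965). On an algorithm for the minimization of convex functions. *Soviet Mathematics Doklady*, *6*, 286–290.

Mehrotra, S., & Papp, D. (2014). A cutting surface algorithm for semi-infinite convex programming with an application to moment robust optimization. *SIAM Journal on Optimization*, *24*, 1670–1697. Lemma numbers refer to arXiv:1306.3437.

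Newman, D. J. (1965). Location of the maximum on unimodal surfaces. *Journal of the ACM*, *12*, 395–398.

Tamm, E., & Kronqvist, J. (2026). Separation, constraint qualifications, and cycling in outer approximation. arXiv:2606.26897.
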